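# Distinguishing Causes from Effects when the Disturbance Has Any Dimension and Any Connected Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the post-nonlinear causal model, the effect is an invertible distortion of a nonlinear function of the cause plus an independent disturbance. The disturbances that can hide the causal direction have been listed for scalar variables whose disturbance density is positive on the whole line. We remove both restrictions. The disturbance may be a vector with arbitrarily dependent components, and may live on any connected open set. Its density is continuous, vanishes at infinity, and is twice continuously differentiable where positive. For mechanisms whose Jacobian is somewhere surjective, we prove that the disturbance guarantees identifiability if and only if it is not an affine image of independent blocks from six explicit families. Three of these families lack full support. They include Wishart and normal–Wishart laws on symmetric cones. In particular, every bounded disturbance in our class identifies the direction. The proof turns a model that holds in both directions into a graded Lie algebra, whose structure determines the density.

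**Keywords:** causal discovery, post-nonlinear model, identifiability, restricted support, Wishart distribution, graded Lie algebras

## 1. Introduction

When two quantities are observed together and no experiment is possible, one would still like to tell which drives the other. Conditional independence cannot orient a single pair, so the answer must come from a model of the mechanism. Additive noise is one such model (Hoyer et al., 2009).

Zhang and Hyvärinen (2008) added a sensor distortion and obtained the post-nonlinear (PNL) model. Their Proposition 1 asserts identifiability for scalar variables and invertible nonlinearities, provided that at most one of the two sources is Gaussian. It does not restrict the support. The same authors later found counterexamples and gave a corrected result (Zhang and Hyvärinen, 2009, Theorem 8 and Corollary 9). If the scalar disturbance has an everywhere positive, three times differentiable density, and the second derivative of its logarithm has only isolated zeros, then just three families of disturbances can cause a failure. For random vectors, Göbler et al. (2025) showed that an additive noise model with positive densities is identifiable unless a certain tensor differential equation holds. They left the study of its solutions open.

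However, these results leave out three common situations. 1. The disturbance may be confined to a half-line, a cone or a bounded region. 2. Such a constraint may couple several components, as it does for a covariance matrix. 3. The sensors may mix the components. Restricted supports do produce new failures. The Matsumoto–Yor property says that $x_2=x_1^{-1}+\varepsilon$ can be reversed when $\varepsilon$ is gamma or Wishart and $x_1$ is suitably distributed (Matsumoto and Yor, 2001; Letac and Wesołowski, 2000; Kołodziejek, 2017). The converse theorems in these papers take the mechanism as given.

Here the mechanism, the distortions, the law of the cause and the support are all unknown. We determine exactly which disturbances can make the direction ambiguous, in every dimension.

## 2. Causal Model

We call a density $p$ on $\mathbb R^n$ *admissible* if it is continuous and tends to zero at infinity, the set $\Omega=\{p>0\}$ is connected, and $p$ is $C^2$ on $\Omega$.

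Let $x_1$ and $x_2$ take values in open sets $\mathcal X_1\subset\mathbb R^m$ and $\mathcal X_2\subset\mathbb R^n$. The PNL model $x_1\to x_2$ is

$$x_2=f_2\big(f_1(x_1)+\varepsilon\big). \tag{1}$$

The disturbance $\varepsilon$ is independent of $x_1$ and has an admissible density $p$. The mechanism $f_1:\mathcal X_1\to\mathbb R^n$ is $C^2$. The distortion $f_2$ is a $C^2$ diffeomorphism from an open set containing $f_1(\mathcal X_1)+\Omega$ onto $\mathcal X_2$. The law of $x_1$ is arbitrary.

The model has *full rank* if the Jacobian $Df_1(x_1)$ has rank $n$ with positive probability. This requires $m\ge n$, but $f_1$ need not be invertible. The model is *identifiable* if the same pair satisfies no PNL model

$$x_1=g_2\big(g_1(x_2)+\tilde\varepsilon\big) \tag{2}$$

in the opposite direction. No rank condition is imposed on Eq. 2.

## 3. Identifiability

### 3.1 Relation to graded Lie algebras and Jordan algebras

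Suppose that Eqs. 1 and 2 both hold, and let $\tilde p$ be the density of $\tilde\varepsilon$. Put $u=g_2^{-1}(x_1)$, $v=f_2^{-1}(x_2)$, $f=f_1\circ g_2$ and $g=g_1\circ f_2$. Then $v=f(u)+\varepsilon$ and $u=g(v)+\tilde\varepsilon$.

The densities $p_u$ and $p_v$ are mixtures of translates of $\tilde p$ and $p$. Hence they are continuous and vanish at infinity, and $f$ and $g$ are defined wherever $p_u$ and $p_v$, respectively, are positive. We obtain

$$p_u(u)\,p(v-f(u))=p_v(v)\,\tilde p(u-g(v)), \tag{3}$$

where a side is read as zero if its first factor is zero. Both sides are continuous, so Eq. 3 holds everywhere. Taking logarithms shows that $p_u$ and $p_v$ are $C^2$ where positive.

We will see that Eq. 3 gives $\log p$ a graded Lie algebra of symmetries. Besides textbook Lie theory, its analysis uses the following result (Ochiai, 1970; Yamaguchi, 1993, Theorem 5.2).

**Theorem 1 (Prolongation of simple graded Lie algebras, by Ochiai and Yamaguchi)** *Let $\mathfrak l=\mathfrak l_{-1}\oplus\mathfrak l_0\oplus\mathfrak l_1$ be a graded complex simple Lie algebra, and put $\mathfrak l_2=0$. Assume that $\mathfrak l_0$ does not act on $\mathfrak l_{-1}$ as the whole of $\mathfrak{gl}(\mathfrak l_{-1})$. Let $k\in\{0,1\}$, and let $\gamma:\mathfrak l_{-1}\to\mathfrak l_k$ be linear with $[\gamma(a),b]=[\gamma(b),a]$ for all $a,b$. Then $\gamma(a)=[R,a]$ for some $R\in\mathfrak l_{k+1}$.*

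We also need standard facts on Jordan algebras (Faraut and Korányi, 1994). A *Euclidean Jordan algebra* is a Euclidean space with a commutative product $w\circ w'=L(w)w'$ and a unit $\mathbf 1$, such that $L(w)$ is symmetric and commutes with $L(w^2)$. It is an orthogonal sum of simple ideals. The simple algebras are the real, complex and quaternionic Hermitian matrices, the $3\times3$ octonionic Hermitian matrices, and the algebras of the Lorentz cones.

Elements have real eigenvalues, a trace and a determinant. Those with positive eigenvalues form the self-dual *symmetric cone*, written $w>0$. On a simple algebra the inner product is $c\operatorname{tr}(w\circ w')$ with $c>0$. With $P(w)=2L(w)^2-L(w^2)$, one has

$$d\log\det w=\operatorname{tr}(w^{-1}\circ dw),\qquad d(w^{-1})=-P(w^{-1})\,dw .$$

A *representation* is a linear map $\pi$ into the symmetric $k\times k$ matrices with $\pi(\mathbf 1)=I$ and $\pi(w^2)=\pi(w)^2$. We allow $k=0$.

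### 3.2 Identifiability of the Causal Model

We call a disturbance *exceptional* if an invertible affine map turns it into independent blocks, each with a density from Table 1.

| Type | Density, up to a constant | Description |
|---|---|---|
| I | $\exp(-t^2/2)$ | Gaussian |
| II | $\exp(at-e^t)$ | $\log\gamma_1$ |
| III | $e^{a\cdot t}\,(1+\sum_j e^{t_j})^{-c}$, with $c>\sum_j a_j$ | $t_j=\log(\gamma_j/\gamma_0)$ |
| IV | $e^{a\cdot t}\,(1-\sum_j e^{t_j})_+^{c}$ | $t_j=\log(\gamma_j/\gamma)$ |
| V | $e^{a\cdot t-t_0}\,(t_0-\sum_j e^{t_j})_+^{c}$ | $t_0=\gamma,\ t_j=\log\gamma_j$ |
| VI | $(\det w)^c\exp\big(-\operatorname{tr}w-\tfrac12z^T\pi(w)^{-1}z\big)$ on $w>0$ | $w$ Wishart, and $z\sim N(0,\pi(w))$ given $w$ |

Table 1: The exceptional blocks. Here $j=1,\dots,r$ with $r\ge1$, and $c$ and all entries of $a$ are positive. The variables $\gamma_0,\dots,\gamma_r$ are independent gamma variables with sum $\gamma$. In Type VI, $w$ lies in a simple Euclidean Jordan algebra, $\pi$ is a representation, and $z\in\mathbb R^k$.

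**Theorem 2 (Identifiability for any dimension and any connected support)** *Let $m\ge n\ge1$, and let $\varepsilon$ have an admissible density on $\mathbb R^n$.*

*(a) If $\varepsilon$ is not exceptional, every full-rank PNL model with this disturbance is identifiable.*

*(b) If $\varepsilon$ is exceptional, some full-rank PNL model with this disturbance is not identifiable. When $m=n$, its mechanism can be taken invertible.*

Every density in Table 1 is log-concave, and is analytic on its unbounded positivity set. This gives conditions that are easy to check.

**Corollary 1 (Sufficient conditions)** *A full-rank PNL model is identifiable if its disturbance is bounded, or if $p$ is not log-concave, or if $p$ is not real analytic on $\Omega$.*

The three exceptions of Zhang and Hyvärinen (2009) are the scalar members of Types I–III. Types IV–VI are missed by any analysis that assumes a positive density.

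Continuity and full rank cannot simply be omitted from (a). The density proportional to $e^{-u-v}$ on $\{u>0,\ v>f(u)\}$ has exponential disturbances in both directions, for every decreasing diffeomorphism $f$ of $(0,\infty)$. Without the rank condition, one can append an arbitrary independent coordinate to the effect in any non-identifiable model.

## 4. Proof of Identifiability

This section proves Theorem 2(a). We assume Eq. 3 and full rank, and show that $\varepsilon$ is exceptional. On $\Omega$ write $\nu=\log p$, $s=\nabla\nu$ and $H=\nabla^2\nu$.

Call a $C^2$ function $G$ on a nonempty open set *proper* if all sets $\{G\ge t\}$ are compact. Logarithms of admissible densities are proper. A proper function has a negative definite Hessian somewhere. Indeed, for small $\delta>0$ the function $G+\delta|x-x_0|^2$ attains its maximum over $\{G\ge G(x_0)-1\}$ at an interior point.

### 4.1 Reduction to a symmetric model

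A *symmetric model* for $\nu$ consists of a connected open set $\mathcal X\subset\mathbb R^n$ and $C^2$ maps $h:\mathcal X\to\mathbb R^n$ and $\beta:\mathcal X\to\mathbb R$ such that

$$\mathcal S=\{(v,v'):v\in\mathcal X,\ v'-h(v)\in\Omega\},\qquad \Lambda(v,v')=\beta(v)+\nu(v'-h(v))$$

are invariant under exchanging $v$ and $v'$, and $\Lambda$ is proper on $\mathcal S$. In particular $h(v)+\Omega\subset\mathcal X$. Differentiating $\Lambda(v,v')=\Lambda(v',v)$ gives

$$s(v-h(v'))=\nabla\beta(v)-Dh(v)^Ts(v'-h(v)), \tag{4}$$

$$-\Lambda_{vv'}=Dh(v)^TH(v'-h(v))=H(v-h(v'))\,Dh(v'). \tag{5}$$

**Lemma 1** *There is a symmetric model for $\nu$ in which $\Lambda_{vv'}$ is negative definite at some point $(v_0,v_0)\in\mathcal S$.*

*Proof.* Let $\mu=\log\tilde p$. Choose $u_0$ with $p_u(u_0)>0$ and $Df(u_0)$ of rank $n$. Choose $\varepsilon_1,\tilde\varepsilon_1$ at which $H$ and $\nabla^2\mu$ are negative definite, and put $v_0=f(u_0)+\varepsilon_1$. The mixed derivative of the logarithm of Eq. 3 gives
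$$Df(u_0)^TH(\varepsilon_1)=\nabla^2\mu(u_0-g(v_0))\,Dg(v_0),$$
so $Dg(v_0)$ is injective. Put $u^*=\tilde\varepsilon_1+2g(v_0)$ and

$$q(v,v')=p_v(v)\,p_v(v')\,\tilde p\big(u^*-g(v)-g(v')\big).$$

This function is symmetric and continuous, and vanishes at infinity. By Eq. 3 at the point $(u^*-g(v),v')$,

$$q(v,v')=p_v(v)\,p_u(u^*-g(v))\,p(v'-h(v)),\qquad h(v)=f(u^*-g(v)).$$

Let $\mathcal S$ be the connected component of $\{q>0\}$ through $(v_0,v_0)$. It is symmetric, and it has the required form because $\Omega$ is connected. The function $\Lambda=\log q$ is proper on it. Finally, $\Lambda_{vv'}(v_0,v_0)=Dg(v_0)^T\nabla^2\mu(\tilde\varepsilon_1)Dg(v_0)$ is negative definite. ∎

We fix this symmetric model.

**Lemma 2** *The maps $h$ and $\beta$ are analytic, and $Dh$ is invertible throughout $\mathcal X$.*

*Proof.* The open set $O$ on which $Dh$ is invertible contains $v_0$. On $O$ put $B=Dh^{-T}$ and $b=B\nabla\beta$. Combining Eq. 4 with its exchanged version gives, for $(v,v')\in\mathcal S$ with $v\in O$,

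$$\big(B(v)-Dh(v')^T\big)\,s(v-h(v'))=b(v)-\nabla\beta(v'). \tag{6}$$

Let $v_1\in O$ and $v_2=h(v_1)+\varepsilon_1$. By Eq. 5, $v_2\in O$ and $H(v_1-h(v_2))$ is invertible. Near $v_2$ we use $w=h(v')$ as a coordinate, and write $A(w)=Dh(v')^T$ and $a(w)=\nabla\beta(v')$. Then

$$\big(B(v)-A(w)\big)\,s(v-w)=b(v)-a(w). \tag{7}$$

Choose $w^0,\dots,w^n$ near $h(v_2)$ so that the vectors $s(v_1-w^j)$ are affinely independent. Write Eq. 7 at the points $(v+t,w^j+t)$ and solve for $B(v+t)$ and $b(v+t)$. Each entry $G$ of $B$ or $b$ is $C^1$ and satisfies a Levi-Civita equation
$$G(v+t)=\sum_{i=1}^l\phi_i(v)\psi_i(t)\qquad\text{for $(v,t)$ near }(v_1,0).$$

Take $l$ minimal. Then the $\phi_i$ are linearly independent near $v_1$, and the $\psi_i$ near $0$. Both are therefore linear combinations of translates of $G$, and are $C^1$. Equating derivatives in $v_k$ and $t_k$ gives $\partial_k\phi=M_k\phi$ with constant matrices $M_k$. Thus $G$ agrees near $v_1$ with an entire function.

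It follows that $B$ and $b$ are restrictions of entire functions on each component of $O$. The identity $B\,Dh^T=I$ then extends to the closure of that component in $\mathcal X$. Hence $O=\mathcal X$, and $Dh$ and $\nabla\beta$ are analytic. ∎

Call a function of $(x,y)$ *separable* if it is a function of $x$ plus a function of $y$. Let $\varphi$ be analytic near $0\in\mathbb R^n$, with $\varphi(x)=|x|^2/2+O(|x|^3)$. A *symmetry* of $\varphi$ is a germ at the origin of an analytic vector field $X=(Y(x),Z(y))$ on $\mathbb R^n\times\mathbb R^n$ such that
$$(Y(x)+Z(y))\cdot\nabla\varphi(x+y)\quad\text{is separable.}$$
The constant fields $T_a=(a,-a)$ are always symmetries. We consider two conditions.

- **(H1)** Every vector of $\mathbb R^{2n}$ is the value of a symmetry at the origin.
- **(H2)** Some symmetry vanishes at the origin and has $DY(0)$ symmetric positive definite.

We will use the local coordinates $\sigma=\nabla\varphi(x)$ and $\tau=\nabla\varphi(y)$, and the function $\Delta(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y)$. These are borrowed from Kähler geometry, where they are Bochner's coordinates and the diastasis of Calabi (1953).

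**Lemma 3** *After a linear change of coordinates, there is $\varepsilon_0\in\Omega$ with $H(\varepsilon_0)=-I$ such that*
$$\varphi(x)=\nu(\varepsilon_0)+s(\varepsilon_0)\cdot x-\nu(\varepsilon_0+x)$$
*is analytic near $0$ and satisfies (H1) and (H2). Moreover, $Ws=\rho$ on $\Omega$, where the matrix $W$ and the vector $\rho$ are analytic on $\Omega$ and $W(\varepsilon_0)$ is invertible.*

*Proof.* Choose $(v_1,v_2)\in\mathcal S$ at which $\nabla^2\Lambda$ is negative definite. Put $\varepsilon_0=v_1-h(v_2)$ and $\varepsilon_0'=v_2-h(v_1)$. The diagonal blocks of $\nabla^2\Lambda$ are $H(\varepsilon_0)$ and $H(\varepsilon_0')$, and we normalize the first to $-I$. By Eq. 5 and Lemma 2, the block $M=\Lambda_{vv'}$ is invertible and
$$J:=Dh(v_2)Dh(v_1)=-MH(\varepsilon_0')^{-1}M^T .$$
So $J$ is positive definite. So is $I-J$, which is a Schur complement of $-\nabla^2\Lambda$.

Eq. 6 with $v'=v_2$ is the required equation $Ws=\rho$, with $W(\varepsilon_0)=B(v_1)(I-J)$. In particular $\varphi$ is analytic near $0$. By Eq. 7, each row of $\big(B(v_1+x),-A(h(v_2)-y)\big)$ is a symmetry. The corresponding vectors $Y(0)+Z(0)$ are the rows of $W(\varepsilon_0)$. Together with the $T_a$, this proves (H1).

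Put $k_i(x)=h(v_i)-h(v_i+x)$. Since $\Lambda$ is symmetric, the difference $\nu(\varepsilon_0+x+k_2(y))-\nu(\varepsilon_0'+y+k_1(x))$ is separable. Replace $y$ by $k_1(y)$, which makes the second term symmetric in $x$ and $y$. With $\Phi=k_2\circ k_1$, it follows that $\Delta(x,\Phi(y))-\Delta(\Phi(x),y)$ is separable. It vanishes for $x=0$ and for $y=0$, so it is zero.

We have $D\Phi(0)=J$. Differentiating in $y$ at $0$ shows that $\Phi$ is the linear map $J$ in the coordinate $\sigma$. Diagonalize $J$, with eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$. A monomial $\sigma^\alpha\tau^{\alpha'}$ can occur in $\Delta$ only if $\lambda^\alpha=\lambda^{\alpha'}$. Hence the field $(N\sigma,-N\tau)$, with $N=-\log J$, annihilates $\Delta$. This proves (H2). ∎

### 4.2 The local form of the density

Two functions outside Table 1 appear at this stage:

$$\phi(t)=t_1-t_2^2-\dots-t_l^2-e^{t_{l+1}}-\dots-e^{t_r},\qquad 2\le l\le r, \tag{A}$$

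$$\phi(t)=\cos t_1-e^{t_2}-\dots-e^{t_r},\qquad |t_1|<\pi/2,\quad r\ge1. \tag{B}$$

**Proposition 1 (Local classification)** *Let $\varphi$ satisfy (H1) and (H2). In suitable affine coordinates, $-\varphi$ is an affine function plus a sum of terms in disjoint blocks of variables that exhaust the coordinates. Each term is the logarithm of a density in Table 1, or is $c\log\phi$ with $c>0$ and $\phi$ of the form (A) or (B).*

Apart from Type VI with $k>0$, these terms are, up to sign, scale and affine terms, the cumulant functions of the quadratic exponential families of Casalis (1991, 1996). Steps 6 and 7 below derive them afresh, since $\varphi$ is not known to be a cumulant function. Step 3 begins with an argument adapted from the theory of admissible Lie algebras (Neeb, 2000).

*Proof.*

**Step 1: splitting.** Suppose $\varphi=\varphi'(x')+\varphi''(x'')$ on an orthogonal decomposition. Restrict a symmetry to $x''=y''=0$ and keep its $x'$ and $y'$ components. The result is a symmetry of $\varphi'$, because $\nabla\varphi''(0)=0$. Thus (H1) and (H2) pass to both summands. By induction on $n$, we may assume that $\varphi$ does not split.

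**Step 2: a grading.** The symmetries form a Lie algebra $\mathfrak g$ under $[X,X']=\partial_XX'-\partial_{X'}X$. It has the automorphism $\theta(Y,Z)=(Z,Y)$. Its elements preserve the closed form $\omega=\sum\partial_j\partial_k\varphi(x+y)\,dx_j\wedge dy_k$. Therefore, at every point,

$$\omega([X,X'],X'')+\omega([X',X''],X)+\omega([X'',X],X')=0. \tag{8}$$

Let $\mathfrak g_0$ consist of the symmetries that vanish at the origin. For $X\in\mathfrak g_0$, the function $X\Delta$ is separable and vanishes for $x=0$ and for $y=0$, so it is zero. Differentiating in $y$ at $y=0$, and in $x$ at $x=0$, shows that in the coordinates $(\sigma,\tau)$
$$X=X_A:=(A\sigma,-A^T\tau),\qquad A=DY(0).$$
Hence $\mathfrak g$ is finite-dimensional. These matrices $A$ form a Lie algebra $\mathfrak a$, which is closed under transposition because $\theta X_A=X_{-A^T}$.

By (H2), $\mathfrak a$ contains a positive definite $N$. We may take $N$ central in $\mathfrak a$, as follows. The skew-Hermitian elements of $\mathfrak a\otimes\mathbb C$ span it over $\mathbb C$. The closure of the group that they generate is compact and normalizes $\mathfrak a\otimes\mathbb C$. Average the conjugates of $N$ over this group and take the real part.

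Put $E=X_N$. The operator $\operatorname{ad}E$ vanishes on $\mathfrak g_0$. By (H1), $\mathfrak g/\mathfrak g_0=\mathbb R^{2n}$, and there it acts as $(-N,N)$. So it is diagonalizable, and $\mathfrak g=\mathfrak g_-\oplus\mathfrak g_0\oplus\mathfrak g_+$ according to the sign of the eigenvalue, which we call the *weight*.

For $a\in\mathbb R^n$, let $a_-\in\mathfrak g_-$ and $a_+=\theta a_-\in\mathfrak g_+$ be the unique elements with values $(a,0)$ and $(0,a)$ at the origin. If $Na=\lambda a$, their weights are $-\lambda$ and $\lambda$. We have
$$[X_A,a_-]=-(Aa)_-,\qquad [X_A,a_+]=(A^Ta)_+,\qquad \omega(a_-,b_+)=a\cdot b\ \text{ at the origin},$$
and

$$T_a=a_-+X_{C_a}-a_+ \tag{9}$$

for some $C_a\in\mathfrak a$. Since $\theta T_a=-T_a$, the matrix $C_a$ is symmetric. For eigenvectors $a,b$ of $N$, the component of lowest weight in $[T_a,T_b]=0$ is $[a_-,b_-]$. Thus $\mathfrak g_-$ and $\mathfrak g_+$ are abelian.

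We record a fact about a $\theta$-stable ideal $\mathfrak i$. It is a sum of its weight spaces, so its values at the origin form $F\times F$, where $F=\{a:a_-\in\mathfrak i\}$ is $N$-invariant. Since $[T_b,X]=(\partial_bY,-\partial_bZ)$, all derivatives at the origin of a field in $\mathfrak i$ lie in $F\times F$. Hence *at every point near the origin, the values of $\mathfrak i$ form exactly $F\times F$.*

**Step 3: the radical.** Let $\mathfrak r$ be the radical of $\mathfrak g$, and from now on let $F$ be its subspace. The ideal $\mathfrak n=[\mathfrak g,\mathfrak r]$ is nilpotent and $\theta$-stable, and its elements are ad-nilpotent. If $X_A\in\mathfrak n$, then $A+A^T$ and $A-A^T$ are nilpotent, so $A=0$. Since $[E,\mathfrak r]\subset\mathfrak n$, we get $\mathfrak n=F_-\oplus F_+$.

The ideal $\mathfrak n$ is abelian. Otherwise the last nonzero term of its lower central series would be central in $\mathfrak n$ and contained in $[\mathfrak n,\mathfrak n]$. By Eq. 8, $\omega$ would vanish on it. But a nonzero $\theta$-stable ideal contains some $a_-$ and $a_+$ with $a\neq0$.

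For $a\in F$, Eq. 9 shows that $C_a$ has range in $F$, so it vanishes on $F^\perp$. For $a,b\in F$, the relation $[T_a,T_b]=0$ gives $C_aC_b=C_bC_a$ and $C_ab=C_ba$. Hence $F$ has an orthonormal basis of common eigenvectors $a$, each satisfying $C_a=\kappa_a\,aa^T$.

Suppose $\kappa_a\ne0$ for one of them. On $\mathfrak n$, the operator $\operatorname{ad}T_a$ has the simple eigenvalue $-\kappa_a$, with eigenvector $a_-$. So $a_-$ is an eigenvector of every $\operatorname{ad}T_b$. This means $a_-=(e^{-\alpha\cdot x}a,0)$, where $\alpha\cdot a=\kappa_a$. Thus $e^{-\alpha\cdot x}\partial_a\varphi(x+y)$ is separable, and differentiating in $y$ at $0$ gives $\nabla\partial_a\varphi(x)=e^{\alpha\cdot x}a$. As the left side is a gradient, $\alpha=\kappa_aa$. A term of Type II therefore splits off, so $n=1$ and we are done.

We may thus assume $C_a=0$, that is $T_a\in\mathfrak n$, for all $a\in F$. For $X\in\mathfrak n$, $b\in\mathbb R^n$ and $a\in F$, Eq. 8 gives $\omega([T_b,X],T_a)=0$. Evaluating at the origin shows that $[T_b,X]=T_d$ for some $d\in F$. Consequently

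$$a_-=\big(a+\pi(x)a,\ \pi(y)a\big),\qquad a_+=\big(\pi(x)a,\ a+\pi(y)a\big)\qquad(a\in F),$$

where $\pi(x)$ is an endomorphism of $F$ that is linear in $x$ and vanishes for $x\in F$.

Write $x=(w,z)\in F^\perp\times F$. Since $a_-$ is a symmetry, $(a+\pi(w)a)\cdot\nabla\varphi(x)$ is affine in $x$. By first-order expansion it equals $a\cdot x$. Thus $\nabla_z\varphi=(I+\pi(w))^{-T}z$. So $\pi(w)$ is symmetric and

$$\varphi(w,z)=\psi(w)+\tfrac12z^T(I+\pi(w))^{-1}z. \tag{10}$$

If $F=\mathbb R^n$, this is Type I. Assume $F^\perp\ne0$ from now on.

**Step 4: the semisimple quotient.** Since $[\mathfrak g,\mathfrak n]\subset\mathfrak n$, the $F^\perp$ components of any symmetry are constant along $F$. They form a symmetry of $\psi$, because $\nabla_z\varphi=0$ at $z=0$. This defines a homomorphism that kills $\mathfrak r$, so its image $\mathfrak s$ is semisimple. The algebra $\mathfrak s$ inherits $\theta$, the grading and Eq. 9. We keep the same notation in it, with $\omega$ now built from $\psi$.

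Let $\mathfrak s_i$ be its simple ideals. By Eq. 8 and $[\mathfrak s_i,\mathfrak s_i]=\mathfrak s_i$, distinct ideals are $\omega$-orthogonal at every point. Each is stable under the $\operatorname{ad}T_b$, so its fields do not all vanish at the origin. It therefore contains a nonzero $a_-$ or $a_+$, and $\omega(a_-,a_+)\neq0$ shows that it is $\theta$-stable.

Let $F_i$ be the subspace of $\mathfrak s_i$. Then $F^\perp=\bigoplus F_i$, and $\omega$-orthogonality says that $\psi$ is a sum of functions on the $F_i$. Since different ideals commute, the fields of $\mathfrak s_i$ depend only on the $F_i$ coordinates.

Within $\mathfrak s_i$, take $a_-$ and $b_+$ of weights $-\lambda$ and $\lambda'$, where $\lambda\ne\lambda'$. Under the Killing form, $[a_-,b_+]$ is orthogonal to the negative and positive parts, because these are abelian. It is orthogonal to the zero part, because its weight is nonzero. So it vanishes. The spaces of weights $\pm\lambda$ and their bracket therefore span an ideal. By simplicity, $N$ is a scalar on $F_i$.

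In the coordinate $\bar\sigma=\nabla\psi(w)$, the first component of $E$ is thus a multiple of the Euler field on each $F_i$. For $b\in F_i$, the first components of the three terms in Eq. 9 are homogeneous of degrees $0$, $1$ and $2$. Their sum is

$$\nabla^2\psi(w)\,b=b+C_b\bar\sigma+Q(\bar\sigma)\,b, \tag{11}$$

with $Q$ homogeneous quadratic.

**Step 5: the case $F\ne0$.** Put $\zeta=\nabla_z\varphi$ and $\Gamma=I-(I+\pi(w))^{-1}$. Letting vector fields act on functions, we have $E\bar\sigma=N\bar\sigma$, $E\zeta=N\zeta$, and $a_+\zeta=\Gamma a$ for $a\in F$. Applying $[E,a_+]=(Na)_+$ to $\zeta$ gives $E\Gamma=N\Gamma+\Gamma N$.

Take an orthonormal eigenbasis of $N$ in $F$, with eigenvalues $\lambda_j>0$. Then $\Gamma_{jk}$ has weight $\lambda_j+\lambda_k$, meaning that it is an eigenfunction of $E$ with this eigenvalue. Let $b\in F_i$, with $Nb=\lambda b$. The linear part of $\Gamma$ is $\pi(\bar\sigma)$, so $\pi(b)_{jk}\neq0$ only if $\lambda_j+\lambda_k=\lambda$. Differentiating $\Gamma$ in the direction $b$ gives

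$$(I-\Gamma)\,\pi(b)\,(I-\Gamma)=(b_-+X_{C_b}-b_+)\,\Gamma .$$

In the entry $(j,k)$, compare the terms of weight $\lambda_j+\lambda_k-\lambda$. On the left, every nonzero term containing $\Gamma$ has larger weight. On the right, only $b_-\Gamma$ contributes. So $b_-\Gamma=\pi(b)$. By Step 4, $b_-$ acts on functions of $\bar\sigma$ as the constant field $b$. Hence $\Gamma=\pi(\bar\sigma)$, that is,

$$\pi(\nabla\psi(w))=I-(I+\pi(w))^{-1}. \tag{12}$$

By Eq. 12, the component of $\nabla\psi$ orthogonal to $\ker\pi$ is constant along $\ker\pi$. Since $\varphi$ does not split, $\pi$ is injective on $F^\perp$. For the same reason, the matrices $\pi(w)$ have no common kernel.

Define a product on $F^\perp$ by $(w\circ w')\cdot w''=-\tfrac12\nabla^3\psi(0)[w,w',w'']$. Its multiplication operators are symmetric. The second-order terms of Eq. 12 give $\pi(w\circ w)=\pi(w)^2$, so the Jordan identity is inherited from symmetric matrices. The image of $\pi$ contains an invertible sum of squares and all its positive powers, so it contains $I$. Thus $F^\perp$ is a Euclidean Jordan algebra, and $\pi$ is a representation. Eq. 12 now reads

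$$\nabla\psi(w)=\mathbf 1-(\mathbf 1+w)^{-1}. \tag{13}$$

The units of the simple ideals are mapped by $\pi$ to mutually orthogonal projections, and $\varphi$ splits accordingly. So the algebra is simple, and $\psi=\mathbf 1\cdot w-c\log\det(\mathbf 1+w)$ with $c>0$. With Eq. 10, this is Type VI.

**Step 6: the case $F=0$ and $\mathfrak a\ne\mathfrak{gl}_n(\mathbb R)$.** When $F=0$ we have $\psi=\varphi$, and $\mathfrak g$ is simple by Step 4. The homomorphism $(Y,Z)\mapsto Y$ is then injective.

The complexification of $\mathfrak g$ is also simple. Otherwise $\mathfrak g$ has a complex structure $\mathrm j$ commuting with all adjoint operators. For $a\neq0$, the field $\mathrm jT_a$ commutes with every $T_b$, so it is constant. By injectivity it equals some $T_d$, and then $\mathrm ja_\pm=d_\pm$. By Eq. 8 and Whitehead's lemma, $\omega(X,X')$ at the origin is a linear function of $[X,X']$. This gives $|d|^2=-|a|^2$, which is impossible.

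Theorem 1 therefore applies to the complexification, and to $\mathfrak g$ by taking real parts. Scale $E$ so that $N=I$. The weight $-1$ part of $[T_a,T_b]=0$ is $[X_{C_a},b_-]=[X_{C_b},a_-]$. Hence $X_{C_a}=[R,a_-]$ for some $R\in\mathfrak g_+$. The commuting elements $\exp(-\operatorname{ad}R)T_a$ have the form $a_-+\gamma(a_-)$ with $\gamma(a_-)\in\mathfrak g_+$. Theorem 1 with $k=1$ gives $\gamma=0$.

So $E'=\exp(\operatorname{ad}R)E$ satisfies $[T_a,E']=T_a$, which means $E'=(x+x_0,y+y_0)$. Write $\mathbf 1=x_0+y_0$. Since $E'$ is a symmetry, $(\mathbf 1+x)\cdot\nabla\varphi(x)=\mathbf 1\cdot x$. Differentiating shows that $t=\mathbf 1-\nabla\varphi$ and $\nabla^2\varphi$ are homogeneous in $\mathbf 1+x$, of degrees $-1$ and $-2$. Together with Eq. 11, this gives $\nabla^2\varphi=P(t)$ for a homogeneous quadratic $P$ with $P(\mathbf 1)=I$.

Let $P(\cdot,\cdot)$ be the symmetric bilinear map with $P(t,t)=P(t)$. As $\partial_at=-P(t)a$, equality of mixed partial derivatives yields the polynomial identity

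$$P(t,P(t)a)\,b=P(t,P(t)b)\,a. \tag{14}$$

Put $L(a)=P(\mathbf 1,a)$, a symmetric matrix, and $a\circ b=L(a)b$. At $t=\mathbf 1$, Eq. 14 says that this product is commutative, and $\mathbf 1$ is its unit. For $t=\mathbf 1+d$ and $b=\mathbf 1$, the terms linear in $d$ give $P(d,a)\mathbf 1=d\circ a$. So Eq. 14 with $b=\mathbf 1$ becomes
$$L(t)P(t)=P(t,t^2).$$
For $t=\mathbf 1+d$, its quadratic terms give $P(d)=2L(d)^2-L(d^2)$. Its right side is symmetric, so $L(t)$ commutes with $P(t)$, and hence with $L(t^2)$.

We have obtained a Euclidean Jordan algebra. Both $t(x)$ and $(\mathbf 1+x)^{-1}$ solve $dt=-P(t)\,dx$ with $t(0)=\mathbf 1$. Thus Eq. 13 holds, and we get Type VI with $k=0$.

**Step 7: the case $F=0$ and $\mathfrak a=\mathfrak{gl}_n(\mathbb R)$.** The relation $[X_A,a_+]=(A^Ta)_+$ integrates to $Q(G\sigma)=GQ(\sigma)G^T$ for all $G$ with $\det G>0$. Taking $G$ in the stabilizer of $\sigma$ gives $Q(\sigma)=\kappa\sigma\sigma^T$. Here $\kappa\ne0$, because $(Y,Z)\mapsto Y$ is injective. For $\phi=e^{-\kappa\varphi}$, Eq. 11 becomes
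$$\partial_a\partial_b\phi=\partial_{C_ab}\phi-\kappa(a\cdot b)\phi .$$

So the operators $t+\partial_a$, with $t\in\mathbb R$, acting on the span of $\phi$ and its derivatives, form a commutative associative algebra $\mathcal A$. Put $\ell(U)=(U\phi)(0)$. The bilinear form $\ell(UU')$ takes the value $t^2-\kappa|a|^2$ at $U=U'=t+\partial_a$. Hence $\dim\mathcal A=n+1$. The form is positive definite if $\kappa<0$, and has signature $(1,n)$ if $\kappa>0$.

By Taylor's formula, $\phi(x)=\ell(\exp\partial_x)$. Replacing $\{\partial_x\}$ by another complement of the scalars in $\mathcal A$ only multiplies $\phi$ by the exponential of a linear function. We ignore such factors.

The algebra $\mathcal A$ is an orthogonal product of local algebras. Any local factor other than $\mathbb R$ contains an isotropic vector, and so is indefinite. There is thus at most one such factor, and if it occurs, the form is negative on the remaining factors. We have three cases.

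- If $\mathcal A=\mathbb R^{n+1}$, then $\phi$ becomes $1+\sum e^{t_j}$ for $\kappa<0$, and $1-\sum e^{t_j}$ for $\kappa>0$. These give Types III and IV.
- If one factor is $\mathbb C$, then $\phi$ has the form (B).
- Otherwise one factor has a maximal ideal $\mathfrak m\neq0$. Its last nonzero power $\mathfrak z$ is totally isotropic, hence a real line. So the residue field is $\mathbb R$, $\mathfrak m=\mathfrak z^\perp$ within the factor, and $\ell\ne0$ on $\mathfrak z$. The form is negative definite on $\mathfrak m/\mathfrak z$. Elements of $\mathfrak m$ act there as self-adjoint nilpotent operators, so $\mathfrak m^2\subset\mathfrak z$ and $\mathfrak m^3=0$. For $U\in\mathfrak m$, this factor contributes a constant plus $\ell(U)+\tfrac12\ell(U^2)$ to $\phi$. This gives (A) if $\dim\mathfrak m\ge2$. If $\dim\mathfrak m=1$, it gives Type V, or for $n=1$ the gamma density of Type VI.

Since $-\varphi=\kappa^{-1}\log\phi$, the exponents have the stated signs. ∎

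### 4.3 Global considerations

**From a neighbourhood to the whole support.** By Lemma 3 and Proposition 1, $\nu$ agrees near $\varepsilon_0$ with an explicit function $\nu^*$. This function is analytic on its natural domain $\Omega^*$, which is open and convex, and it tends to $-\infty$ at every boundary point.

Let $\Omega_0$ be the component of $\Omega\cap\Omega^*$ containing $\varepsilon_0$. By analytic continuation, $W\nabla\nu^*=\rho$ on $\Omega_0$. As $W$ is invertible on a dense set, $\nu=\nu^*$ on $\Omega_0$. Both functions tend to $-\infty$ at the boundaries of their own domains, so $\Omega_0$ is closed in $\Omega$ and in $\Omega^*$. Hence $\Omega=\Omega^*$ and $\nu=\nu^*$.

**Lemma 4** *No block of $\nu$ has the form (A) or (B).*

*Proof.* Suppose that one does, and work in block coordinates. We first isolate this block.

By Lemma 1 and Eq. 5, $H(v_0-h(v_0))$ is invertible. Near this point we can write $H=\mathcal H(s)$. The matrix $\mathcal H$ is block diagonal, and each block depends only on its own part of $s$. By Step 7 and analytic continuation, the chosen block is $-ss^T/c$ plus an affine function of that part.

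Fix $v$ near $v_0$, put $K=-Dh(v)^T$, and differentiate Eq. 4 in $v$. As $v'$ varies near $v_0$, the vector $s=s(v'-h(v))$ fills an open set, on which
$$\mathcal H(\nabla\beta(v)+Ks)=K\mathcal H(s)K^T+(\text{an affine function of }s).$$
Differentiate twice in $s$ along a vector $d\ne0$ of the chosen block. We find that $(Kd)(Kd)^T$ is block diagonal, so $Kd$ lies in a single block.

At $(v_0,v_0)$ the matrix $KH$ is negative definite, so the diagonal blocks of $K$ are invertible for $v$ near $v_0$. Hence $K$ preserves the chosen block. By Eq. 5, so does $K^T$. By Lemma 2, both facts hold throughout $\mathcal X$.

Now freeze the other coordinates of $v$ and $v'$ at their values in $v_0$, and take the component of this slice of $\mathcal S$ through $(v_0,v_0)$. The other components of $h$ are constant there. We obtain a symmetric model for the single block $\nu(t)=a\cdot t+c\log\phi(t)$, with $Dh$ invertible. In this model,
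$$\Theta(v,v'):=\exp\frac{\Lambda(v,v')-a\cdot(v+v')}{c}=\lambda(v)\,\phi(v'-h(v)),\qquad\lambda>0 .$$

The translates of $\phi$ lie in a finite-dimensional space $\mathcal W$. Write $z=(t_2,\dots,t_l)$ in case (A), and write $y$ for the exponentiated coordinates in both cases. A basis of $\mathcal W$ is $\{1,\ t_1-|z|^2,\ z_j,\ e^{y_j}\}$ in case (A), and $\{\cos t_1,\ \sin t_1,\ e^{y_j}\}$ in case (B). Since $\Theta$ is symmetric, the coefficients of $\Theta(v,\cdot)$ in this basis belong to $\mathcal W$ as functions of $v$. This holds locally, and then on $\mathcal X$ by analyticity. So $\Theta$ extends to a symmetric element of $\mathcal W\otimes\mathcal W$.

It suffices to find a curve through a point of $\mathcal S$, equal to a parametrized line plus a bounded continuous term, along which $\Theta$ stays between two positive constants. Such a curve cannot leave $\mathcal S$, because $\Lambda$ is proper. Along it $\Lambda$ is linear plus bounded, hence bounded below on a half-line. This contradicts properness.

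*Case (A).* The coefficient of $\xi=t_1-|z|^2$ in $\Theta(v,\cdot)$ is $\lambda(v)$. So $\lambda=\alpha\xi+\delta\cdot z+(\text{a function of }y)$. It is positive on $h+\Omega$ for every $h\in h(\mathcal X)$. For fixed $y$, that set is a half-space $\xi+2h_z\cdot z>\text{const}$ in the variables $(\xi,z)$. Therefore $\delta=2\alpha h_z$. As $h_z$ is not constant, $\alpha=0$. Thus $\Theta$ is jointly affine in the first coordinates of $v$ and $v'$, and is constant along a line.

*Case (B), $r\ge2$.* The coefficient of $e^{y_j}$ in $\Theta(v,\cdot)$ is negative on $\mathcal X$. It has the form $\alpha\cos t_1+\alpha'\sin t_1+\sum_i m_{ij}e^{y_i}$. Let all $y_i\to-\infty$ within $h+\Omega$, and let $h$ vary over the open set $h(\mathcal X)$. Then $\alpha\cos t_1+\alpha'\sin t_1\le0$ on an interval longer than $\pi$, so $\alpha=\alpha'=0$. By symmetry, $y$ and $y'$ enter $\Theta$ only through the sums $y_i+y_j'$. Again $\Theta$ is constant along a line.

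*Case (B), $r=1$.* We have $\lambda(v)(\cos h(v),\sin h(v))^T=M(\cos v,\sin v)^T$ for a constant matrix $M$. It is invertible because $h$ is not constant. So $\lambda$ and $h$ extend continuously to $\mathbb R$, with $\lambda$ positive and periodic, and with $h(v)-v$ or $h(v)+v$ periodic. Along the curve $(v,h(v))$ we have $\Theta=\lambda(v)$. ∎

Every block now has a form from Table 1, with an unrestricted linear term in the exponent. In Types I–V, vanishing at infinity and an affine change of variables give the stated parameters.

In Type VI the linear term is $b\cdot z-\operatorname{tr}(a\circ w)$. Passing to $z-\pi(w)b$ removes $b$ and changes $a$. Vanishing at infinity and self-duality of the cone then give $a>0$. The map $(w,z)\mapsto(P(a^{1/2})w,\pi(a^{1/2})z)$ makes $a=\mathbf 1$. Thus $\varepsilon$ is exceptional, and Theorem 2(a) is proved. ∎

## 5. Non-identifiable Models

We now prove Theorem 2(b). For each density $p$ in Table 1, we give a symmetric integrable function $q(u,v)$ that equals a function of $u$ times $p(v-h(u))$, where $h$ is a diffeomorphism onto its image. After normalization, $q$ satisfies Eq. 1 with $f_1=h$ and no distortion. By symmetry it also satisfies Eq. 2. Taking products handles several blocks, and affine changes preserve both equations. For $m>n$, append independent Gaussian coordinates to the cause.

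For Types I–V we use the bilinear construction of conditionally specified distributions (Arnold et al., 2001). Put $U=\sum_je^{u_j}$, $V=\sum_je^{v_j}$ and $G=\sum_je^{u_j+v_j}$, with $j=1,\dots,r$.

| Type | $q(u,v)$ | Mechanism |
|---|---|---|
| I | $\exp(-(u^2-uv+v^2)/2)$ | $h=u/2$ |
| II | $\exp(a(u+v)-U-V-G)$ | $e^{-h}=1+e^u$ |
| III | $e^{a\cdot(u+v)}\big((1+U)(1+V)+G\big)^{-c}$ | $e^{-h_j}=1+e^{u_j}/(1+U)$ |
| IV | $e^{a\cdot(u+v)}(1-U-V-G)_+^c$ | $e^{-h_j}=(1+e^{u_j})/(1-U)$ on $U<1$ |
| V | $e^{a\cdot(u+v)-u_0-v_0}(u_0v_0-U-V-G)_+^c$ on $u_0,v_0>0$ | $h_0=U/u_0,\ \ e^{-h_j}=(1+e^{u_j})/u_0$ |

Table 2: Joint densities that admit both causal directions.

The factorizations follow by collecting the terms in $e^{v_j}$. Each formula for $h$ can be solved smoothly for $u$. In Types II–IV, $q$ is at most a constant times $p(u)p(v)$, so it is integrable. In Type V we have $e^{u_j},e^{v_j}\le u_0v_0$ on the support. Integrating these variables out leaves at most a constant times a positive power of $u_0v_0$ times $e^{-u_0-v_0}$.

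For Type VI, write $u=(w,z)$ and $v=(w',z')$. On the set where $w>0$ and $w'-w^{-1}>0$, put

$$q=\big[\det w\,\det(w'-w^{-1})\big]^c\exp\left(-\operatorname{tr}(w+w')-\frac12\begin{pmatrix}z\\z'\end{pmatrix}^{T}\begin{pmatrix}\pi(w)&I\\I&\pi(w')\end{pmatrix}^{-1}\begin{pmatrix}z\\z'\end{pmatrix}\right).$$

The square bracket equals $\det(P(w^{1/2})w'-\mathbf 1)$. The domain consists of the $w,w'>0$ for which all eigenvalues of $P(w^{1/2})w'$ exceed one. The elements $P(w^{1/2})w'$ and $P(w'^{1/2})w$ have the same eigenvalues (Faraut and Korányi, 1994), so $q$ is symmetric.

Since $\pi(w^{-1})=\pi(w)^{-1}$, the Schur complement formula gives
$$q(u,v)\propto e^{-\operatorname{tr}w^{-1}}\,p(u)\,p(v-h(u)),\qquad h(w,z)=\big(w^{-1},\ \pi(w)^{-1}z\big).$$
Hence $q$ is integrable, and $h$ is a diffeomorphism. For $k=0$ this is the Matsumoto–Yor model cited in Section 1. The proof of Theorem 2 is complete. ∎

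## 6. Conclusion

We have determined which admissible disturbances guarantee the causal direction in a full-rank post-nonlinear model, for any dimension and any connected support. The exceptions are exactly the affine images of independent blocks of six types. The condition cannot be weakened by any assumption on the disturbance alone.

The theorem does not list all ambiguous joint laws for a given exceptional disturbance. It also does not cover mechanisms of lower rank, disconnected supports, or densities that jump at the boundary. These cases are left for future work.
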